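\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{bm,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\sC}{\mathsf{c}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sS}{\mathsf{s}}
\newcommand{\MMSE}{\mathsf{m}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Hil}{\mathcal{H}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\begin{document}

\title{A Simple Proof of the Recovery Regimes in Extensive-Rank Matrix Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of He, Chen, Ma, Zhang, and Yuan that determines when the state evolution (SE) of orthogonal approximate message passing (OAMP) for extensive-rank matrix denoising converges to zero error. The proof rests on one finite-dimensional observation: by convexity, the singular values of the posterior mean are ordered like those of the observation. It follows that strengthening the signal widens every expected singular-value gap, and that the spectral mean-square error (MSE) formula is a limit of minimum mean-square errors (MMSEs). The two monotonicity properties behind the theorem then follow by comparing two noise levels directly. No transport equation, differential inequality, or analysis of spectral edges is needed. The theorem is obtained for all aspect ratios and all priors covered by the original statement.
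\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{xtensive-rank} matrix denoising asks for an estimate of a matrix whose rank is proportional to its dimensions. For a rotationally invariant signal in Gaussian noise, the standard tool is a rotationally invariant estimator (RIE), developed for symmetric matrices in \cite{bun} and for rectangular matrices in \cite{troiani,pm}. For i.i.d.\ non-Gaussian noise, He et al.\ \cite{he} combine the RIE with an entrywise denoiser in the OAMP framework \cite{maping}. Their main theorem gives a necessary and sufficient condition for the associated SE recursion to converge to zero. That SE describes the algorithm is a separate conjecture, whose predictions for the first denoising steps were confirmed in a symmetric model by Yun and Dudeja \cite{yun}. The theorem concerns the recursion alone and does not depend on this conjecture.

The difficulty of the theorem lies in two properties of the spectral module: its MSE divided by the noise variance is strictly decreasing, and its transfer function is nondecreasing. The only earlier proof we know, \cite[App.~B]{he}, works with the limiting spectral density. It shows that the limiting shrinker is monotone by estimating boundary values of a self-consistent equation. It then differentiates the MSE along a transport equation, with control of the spectral edges, and derives a differential inequality from principal-value double integrals.

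\emph{Contributions.}
We replace these steps by an argument at finite dimension. The singular values of the posterior mean are ordered (Lemma~\ref{lem:order}). Their expectations are the velocities of the expected observed singular values as the signal grows, so the spectrum spreads out (Lemma~\ref{lem:spread}). This gives the first property. The same ordering identifies the spectral MSE formula as a limit of MMSEs (Lemma~\ref{lem:mmse}). One elementary inequality (Lemma~\ref{lem:combine}) then gives the second property for both modules at once. The closing fixed-point argument is elementary and follows \cite{he}.

The individual ideas have precedents. Lemma~\ref{lem:order} combines the diagonal form of equivariant estimators \cite{shabalin,pm} with a standard property of convex invariant functions \cite{lewis}; it is a finite-dimensional counterpart of \cite[Lemma~3]{he}. Comparisons related to Lemma~\ref{lem:spread} have been proved by coupling diffusions, for singular values in \cite{sniady} and for eigenvalue gaps in \cite{tsai,mangoubi}. The formula in Lemma~\ref{lem:mmse} is due to \cite[Result~2]{troiani} and \cite[Statement~3]{pm}; see \cite{pbm} for the symmetric case. Those derivations contain non-rigorous steps or an optimality assumption, so we include a proof. Its first step is a polynomial version of the trace relation \cite[Thm.~2]{pm}. Lemma~\ref{lem:combine} is the MMSE form of Stam's inequality with one Gaussian summand \cite{stam,rioul}, and its scalar consequence appears in \cite{maping}.

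All proofs are in the appendices. They use no result of \cite{he}.

\section{Model and State Evolution}\label{sec:model}

The observation is $\bm Y=\bm L+\bm S\in\R^{m\times n}$, where $m\le n$, $m/n\to\beta\in(0,1]$, and the two terms are independent. Their powers are $p_{\sL},p_{\sS}>0$, and $\zeta:=p_{\sS}/p_{\sL}$. The entries of $\bm S/\sqrt{p_{\sS}}$ are i.i.d.\ copies of a variable $\mathsf S$ with zero mean and unit variance. The law of $\bm L$ is invariant under left and right orthogonal multiplication. The empirical singular-value law of $\bm L/\sqrt{np_{\sL}}$ converges weakly almost surely to a deterministic law $\nu$ on a bounded interval $[0,M]$, with $\int\xi^2\,\nu(\dd\xi)=1$.

We work with the unit-power MSE functions, which carry a bar in \cite{he}. At noise variance $x>0$, the entrywise MSE is
\begin{equation*}
\MMSE_{\sS}(x):=\E\bigl(\mathsf S-\E[\mathsf S\mid\mathsf S+\sqrt x\,\mathsf Z]\bigr)^2,
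\end{equation*}
where $\mathsf Z\sim\mathcal N(0,1)$ is independent of $\mathsf S$. Let $\bW$ have i.i.d.\ $\mathcal N(0,1/n)$ entries, independent of $\bm L$, and let $\mu_x$ be the limiting singular-value law of $\bm L/\sqrt{np_{\sL}}+\sqrt x\,\bW$. For a law $\mu$ on $\R_+$ with density $\rho$, put
\begin{equation}\label{eq:J}
J(\mu):=\int\left[\frac{(1-\beta)^2}{s^2}+\frac{\pi^2\beta^2}{3}\rho(s)^2\right]\mu(\dd s).
\end{equation}
The spectral MSE in \cite[Eq.~(8)]{he} is
\begin{equation}\label{eq:mL}
\MMSE_{\sL}(x):=x-x^2J(\mu_x).
\end{equation}
We take this formula as the definition and assume nothing about the optimality of the RIE. For $\bullet\in\{\sS,\sL\}$, the MSE ratio and the transfer function are
\begin{equation}\label{eq:Psi}
a_\bullet(x):=\frac{\MMSE_\bullet(x)}{x},\qquad
\Psi_\bullet(x):=\frac{x\,a_\bullet(x)}{1-a_\bullet(x)}.
\end{equation}
The SE recursion starts at $\tau_{\sL}^1=p_{\sL}$ and reads
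\begin{equation}\label{eq:SE}
\tau_{\sS}^t=p_{\sS}\Psi_{\sS}(\tau_{\sL}^t/p_{\sS}),\qquad
\tau_{\sL}^{t+1}=p_{\sL}\Psi_{\sL}(\tau_{\sS}^t/p_{\sL}).
\end{equation}

\section{Posterior Mean and MSE Functions}\label{sec:posterior}

\subsection{Ordering Property}

Let $\bX$ be $\bm L/\sqrt{np_{\sL}}$ with its singular values capped at $M$. This matrix is still invariant, has limiting law $\nu$, and satisfies $\|\bX\|_{\op}\le M$. We fix the noise and vary the signal amplitude $\theta>0$:
\begin{equation*}
\bR_\theta:=\theta\bX+\bW=\sum_{i=1}^m s_i\bu_i\bv_i^\top .
\end{equation*}
Since $\bR_\theta$ has a density, its singular values can almost surely be listed as $0<s_1<\dots<s_m$. Denote their limiting law by $\lambda_\theta$, its density by $r_\theta$, and its left-continuous quantile function on $(0,1)$ by $Q_\theta$. For $\theta=x^{-1/2}$, the law $\lambda_\theta$ is the dilation of $\mu_x$ by $\theta$. Such a dilation divides $J$ by $\theta^2$, so
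\begin{equation}\label{eq:aJ}
a_{\sL}(x)=1-J(\lambda_\theta),\qquad\theta=x^{-1/2}.
\end{equation}

\begin{lemma}[Ordering of the posterior mean]\label{lem:order}
Almost surely, $\E[\bX\mid\bR_\theta]=\sum_ih_i\bu_i\bv_i^\top$ with
$0\le h_1\le\dots\le h_m\le M$.
\end{lemma}

The next two lemmas are consequences of this ordering.

\begin{lemma}[Spreading of the spectrum]\label{lem:spread}
If $\theta>\eta>0$, then $Q_\theta-Q_\eta$ is nonnegative and nondecreasing.
\end{lemma}

\begin{lemma}[Spectral MSE as a limiting MMSE]\label{lem:mmse}
For $x>0$ and $\theta=x^{-1/2}$,
\begin{equation*}
\MMSE_{\sL}(x)=\lim_{n\to\infty}\frac1m\E\bigl\|\bX-\E[\bX\mid\bR_\theta]\bigr\|_{\sF}^2 .
\end{equation*}
In particular, $0\le\MMSE_{\sL}(x)\le1$ and $J(\lambda_\theta)\le1$.
\end{lemma}

\subsection{Monotonicity Properties}

By Lemma~\ref{lem:spread}, increasing $\theta$ moves each quantile away from zero and lowers the density there. Both terms of \eqref{eq:J} therefore decrease. By Lemma~\ref{lem:mmse}, the following general inequality applies to both modules.

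\begin{lemma}[Combining two observations]\label{lem:combine}
Let $e(x)$ be the MMSE per coordinate of a square-integrable random vector observed in independent white Gaussian noise of variance $x$. If $0<x<y$ and $1/w=1/x-1/y$, then
\begin{equation}\label{eq:combine}
e(x)\le\frac{w\,e(y)}{w+e(y)}.
\end{equation}
\end{lemma}

\begin{proposition}[Properties of the MSE functions]\label{prop:mse}
\textup{(i)} The ratio $a_{\sL}$ is strictly decreasing on $(0,\infty)$.
\textup{(ii)} For both modules, $a_\bullet$ is continuous with $0<a_\bullet(x)\le(1+x)^{-1}$, and $\Psi_\bullet$ is nondecreasing with values in $(0,1]$.
\end{proposition}

Appendix~\ref{app:posterior} proves Lemmas~\ref{lem:order}--\ref{lem:mmse}. Appendix~\ref{app:mse} proves Lemma~\ref{lem:combine} and Proposition~\ref{prop:mse}.

\section{Recovery Condition}\label{sec:recovery}

Write $d_\bullet:=\lim_{x\downarrow0}a_\bullet(x)$. The limit $d_{\sL}$ exists by Proposition~\ref{prop:mse}. We assume that $d_{\sS}$ exists. This holds when the law of $\mathsf S$ has no singular-continuous part \cite{wu}, as is assumed in \cite{he}. Put
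\begin{equation*}
D:=d_{\sL}+d_{\sS},\qquad\Delta_{\sS}:=\sup_{x>0}a_{\sS}(x)-d_{\sS}\ge0 .
\end{equation*}
By Proposition~\ref{prop:mse}, $a_{\sL}$ is a decreasing homeomorphism from $(0,\infty)$ onto $(0,d_{\sL})$. Extend its inverse by zero on $[d_{\sL},1]$, and define
\begin{equation}\label{eq:zeta}
Z(x):=\frac{a_{\sL}^{-1}\bigl(1-a_{\sS}(x)\bigr)}{\Psi_{\sS}(x)},\qquad
\zeta_{\sC}:=\sup_{x>0}Z(x).
\end{equation}

\begin{theorem}[{Recovery regimes \cite[Thm.~1]{he}}]\label{thm:main}
Let $\beta\in(0,1]$, $0<d_{\sL}<1$, and $0\le d_{\sS}<1$, and suppose that $D\ne1$ if $\Delta_{\sS}>0$. The sequence $(\tau_{\sS}^t,\tau_{\sL}^t)$ in \eqref{eq:SE} tends to $(0,0)$ exactly when $\zeta>\zeta_{\sC}$. Moreover:
\begin{enumerate}
\item If $D>1$, then $\zeta_{\sC}=\infty$. Recovery fails and the origin is locally unstable at every $\zeta>0$.
\item If $D<1<D+\Delta_{\sS}$, then $0<\zeta_{\sC}<\infty$ and the supremum in \eqref{eq:zeta} is a maximum. The origin is locally stable at every $\zeta>0$, but for $\zeta\le\zeta_{\sC}$ the sequence tends to a nonzero fixed point.
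\item If $D+\Delta_{\sS}\le1$, then $\zeta_{\sC}=0$, and recovery holds at every $\zeta>0$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:SE} deduces the theorem from Proposition~\ref{prop:mse}.

\begin{remark}
The self-consistent equation for $\lambda_\theta$ enters only twice. It shows that the density is bounded, and for $\beta=1$ it serves to make the decrease of $a_{\sL}$ strict. We never differentiate a spectral density or an MSE function.
\end{remark}

\section{Conclusion}

We derived the recovery regimes of \cite{he} from the ordering of the singular values of a posterior mean. The argument also proves the asymptotic MMSE formula for the rectangular Gaussian channel with an invariant signal of bounded norm. It does not address the Gaussian equivalence conjecture, which is still needed to transfer the theorem from SE to the OAMP iterates.

\appendices

\section{The Posterior Mean and the Noisy Spectrum}\label{app:posterior}

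\subsection{Standard Spectral Facts}

First, $\mathbb P(\|\bW\|_{\op}>2+t)\le e^{-nt^2/2}$ for $t>0$ \cite[Thm.~II.13]{davidson}. Thus $\|\bW\|_{\op}$ and $\|\bR_\theta\|_{\op}$ are bounded in $n$, both almost surely and in every $L^p$ with $p<\infty$. This justifies passing from almost-sure limits to limits of expectations below.

Second, by \cite[Thm.~1.1]{dozier}, the empirical singular-value law of $\bR_\theta$ converges weakly almost surely to a law $\lambda_\theta$ that depends only on $(\beta,\nu,\theta)$. In particular, almost surely and in mean,
\begin{equation}\label{eq:quantile}
s_{\lceil mu\rceil}\to Q_\theta(u)\quad\text{at continuity points $u$ of $Q_\theta$.}
\end{equation}
Let a hat denote symmetrization about zero, and set $g(z):=\int(z-s)^{-1}\widehat\lambda_\theta(\dd s)$ and $q:=z-\beta g(z)$ for $\operatorname{Im}z>0$. In these variables, the equation for the limit in \cite{dozier} is
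\begin{equation}\label{eq:DS}
g(z)=\int\frac{\nu(\dd\xi)}{q-(1-\beta)/z-\theta^2\xi^2/q}.
\end{equation}
The denominator has imaginary part at least $\operatorname{Im}q\ge\beta|\operatorname{Im}g|$, so $|\operatorname{Im}g|^2\le1/\beta$. By Stieltjes inversion, $\lambda_\theta$ has a bounded density. Its support is compact, so $Q_\theta$ is positive, bounded, and strictly increasing.

\subsection{Ordering and Spreading}

\begin{proof}[\normalfont\bfseries Proof of Lemma~\ref{lem:order}]
By Bayes' rule, the posterior mean at $\bR_\theta=\bR$ is $\nabla\Lambda(\bR)$, where
\begin{equation*}
\Lambda(\bR):=\frac1{n\theta}\log\E\exp\Bigl(n\theta\langle\bX,\bR\rangle_{\sF}-\frac{n\theta^2}2\|\bX\|_{\sF}^2\Bigr).
\end{equation*}
This function is convex and invariant under left and right orthogonal multiplication. We may therefore take $\bR=[\operatorname{diag}(s)\ \bm0]$. Changing the sign of column $j$, and also of row $j$ if $j\le m$, fixes $\bR$ and hence fixes $\nabla\Lambda(\bR)$. Thus $\nabla\Lambda(\bR)=[\operatorname{diag}(h)\ \bm0]$ for some $h\in\R^m$.

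A signed permutation $s'$ of $s$ gives the same value of $\Lambda$, so convexity yields $\langle h,s'-s\rangle\le0$. Negating $s_i$ gives $h_is_i\ge0$. Exchanging $s_i$ and $s_j$ gives $(h_i-h_j)(s_i-s_j)\ge0$. Finally, $h_i=\E[\bu_i^\top\bX\bv_i\mid\bR_\theta]\le M$.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Lemma~\ref{lem:spread}]
The map $t\mapsto s_i(\bR_t)$ is $M$-Lipschitz. Its derivative is $\bu_i^\top\bX\bv_i$ whenever $s_i$ is simple and positive, which holds almost surely for each $t$. Fubini's theorem and conditioning on $\bR_t$ give
\begin{equation*}
\E s_i(\bR_\theta)-\E s_i(\bR_\eta)=\int_\eta^\theta\E h_i(\bR_t)\,\dd t .
\end{equation*}
By Lemma~\ref{lem:order}, this is nonnegative and nondecreasing in $i$. Take $i=\lceil mu\rceil$ and apply \eqref{eq:quantile}. The claim follows outside a countable set of $u$, and then everywhere by left continuity.
\end{proof}

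\subsection{The Limiting MMSE}

We use two calculus identities. For a vector $G$ with i.i.d.\ $\mathcal N(0,\sigma^2)$ coordinates and a polynomial vector field $f$, Gaussian integration by parts gives the second-order Stein formula \cite{bellec}
\begin{equation}\label{eq:stein}
\E\bigl(\langle G,f\rangle-\sigma^2\operatorname{div}f\bigr)^2
=\sigma^2\E\|f\|^2+\sigma^4\E\operatorname{tr}\bigl[(\nabla f)^2\bigr],
\end{equation}
where $f$ and its Jacobian $\nabla f$ are evaluated at $G$. For $\phi(s)=s^{2k+1}$ with integer $k\ge0$, the field $\phi(\bR):=(\bR\bR^\top)^k\bR=\sum_i\phi(s_i)\bu_i\bv_i^\top$ has divergence \cite{candes}
\begin{align}
\operatorname{div}\phi(\bR)&=\sum_i\Bigl[\phi'(s_i)+(n-m)\frac{\phi(s_i)}{s_i}\Bigr]\nonumber\\
&\quad+\sum_{i\ne j}\frac{s_i\phi(s_i)-s_j\phi(s_j)}{s_i^2-s_j^2}.\label{eq:div}
\end{align}
We also use the Hilbert transform $\Hil f(s):=\operatorname{p.v.}\int f(t)(s-t)^{-1}\dd t$, which is bounded and skew-adjoint on $L^2(\R)$.

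\begin{proof}[\normalfont\bfseries Proof of Lemma~\ref{lem:mmse}]
Drop the subscript $\theta$ and put $b_i:=s_i-\theta h_i$, so that $\E[\bW\mid\bR]=\sum_ib_i\bu_i\bv_i^\top$. The errors in estimating $\theta\bX$ and $\bW$ from $\bR$ are opposite, and $\E\|\bW\|_{\sF}^2=m$. Hence
\begin{equation}\label{eq:error}
\frac{\theta^2}m\E\bigl\|\bX-\E[\bX\mid\bR]\bigr\|_{\sF}^2=1-\frac1m\E\sum_ib_i^2 .
\end{equation}
By \eqref{eq:aJ}, it suffices to show that $m^{-1}\E\sum_ib_i^2\to J(\lambda)$. Let $\widehat r(s):=r(|s|)/2$ and $b(s):=(1-\beta)/s+2\beta\Hil\widehat r(s)$.

\emph{Step (a): weak limit.}
Let $\phi(s)=s^{2k+1}$. The Jacobian of $\phi(\bR)$ acts in dimension $mn$ and has norm at most $(2k+1)\|\bR\|_{\op}^{2k}$. Applying \eqref{eq:stein} to $\bW$, conditionally on $\bX$, therefore gives
\begin{equation*}
\E\bigl(\langle\bW,\phi(\bR)\rangle_{\sF}-n^{-1}\operatorname{div}\phi(\bR)\bigr)^2=O(1).
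\end{equation*}
Conditioning on $\bR$ replaces the inner product by $\sum_ib_i\phi(s_i)$ and preserves the bound. After division by $m$, the second moments are summable in $n$. The summands in \eqref{eq:div} are polynomials, so almost surely
\begin{align}
\frac1m\sum_ib_i\phi(s_i)&\to(1-\beta)\int\frac{\phi(s)}s\,\lambda(\dd s)\nonumber\\
&\quad+\beta\iint\frac{s\phi(s)-t\phi(t)}{s^2-t^2}\,\lambda(\dd s)\lambda(\dd t)\nonumber\\
&=\int b\phi\,\dd\lambda .\label{eq:weak}
\end{align}
For the last equality, averaging over signs shows that the double integral equals $\iint\frac{\phi(s)-\phi(t)}{s-t}\widehat r(s)\widehat r(t)\,\dd s\,\dd t$, which is $2\int\phi\,\widehat r\,\Hil\widehat r$.

\emph{Step (b): strong limit.}
Fix an outcome for which $\|\bR\|_{\op}$ is bounded and \eqref{eq:quantile} and \eqref{eq:weak} hold, the latter for all $k$. By Lemma~\ref{lem:order}, the functions $u\mapsto h_{\lceil mu\rceil}$ are nondecreasing with values in $[0,M]$. By Helly's selection theorem, every subsequence thus has a further subsequence along which $b_{\lceil mu\rceil}$ converges boundedly almost everywhere to some $B(u)$. Then \eqref{eq:weak} says that the integrable function $(B-b(Q))Q$ is orthogonal on $(0,1)$ to all polynomials in $Q^2$. Since $Q$ is positive, bounded, and strictly increasing, Weierstrass' theorem forces $B=b(Q)$ almost everywhere. Hence $b\in L^2(\lambda)$, and $m^{-1}\sum_ib_i^2\to\int b^2\,\dd\lambda$ almost surely. The expectations converge as well, because $|b_i|\le\|\bR\|_{\op}+\theta M$.

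\emph{Step (c): evaluation.}
The identity $\int b^2\,\dd\lambda=J(\lambda)$ is known \cite{pm}; we recall its proof. As $\epsilon\downarrow0$, $g(\cdot+\mathrm i\epsilon)\to\Hil\widehat r-\mathrm i\pi\widehat r$ in $L^3(\R)$. Also $\int g(s+\mathrm i\epsilon)^3\,\dd s=0$ by Cauchy's theorem. Taking imaginary parts gives
\begin{equation*}
4\int(\Hil\widehat r)^2\,\widehat r=\frac{4\pi^2}3\int\widehat r^{\,3}=\frac{\pi^2}3\int r^2\,\dd\lambda .
\end{equation*}
It remains to show that the cross term in $b^2$ integrates to zero when $\beta<1$. Both $b$ and $\Hil\widehat r$ lie in $L^2(\lambda)$, hence so does $1/s$. Thus $f(s):=\widehat r(s)/s$ is odd, compactly supported, and in $L^2(\R)$, and $\Hil\widehat r=s\Hil f-\int f=s\Hil f$. Consequently $\int f\,\Hil\widehat r=\int\widehat r\,\Hil f=-\int f\,\Hil\widehat r$, so this integral vanishes.
\end{proof}

\section{Monotonicity of the MSE Functions}\label{app:mse}

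\subsection{The Spectral MSE Ratio}

\begin{proof}[\normalfont\bfseries Proof of Proposition~\ref{prop:mse}(i)]
By \eqref{eq:aJ}, we must show that $J(\lambda_\theta)<J(\lambda_\eta)$ for $\theta>\eta>0$. Both values are finite by Lemma~\ref{lem:mmse}. Differentiating $\lambda_\theta([0,Q_\theta(u)])=u$ gives $r_\theta(Q_\theta(u))Q_\theta'(u)=1$ for almost every $u$. (The chain rule applies because $\lambda_\theta$ gives no mass to Lebesgue-null sets.) Therefore
\begin{equation*}
J(\lambda_\theta)=\int_0^1\left[\frac{(1-\beta)^2}{Q_\theta(u)^2}+\frac{\pi^2\beta^2}{3\,Q_\theta'(u)^2}\right]\dd u .
\end{equation*}
Lemma~\ref{lem:spread} gives $Q_\theta\ge Q_\eta$ and $Q_\theta'\ge Q_\eta'$ almost everywhere. Thus $J(\lambda_\theta)\le J(\lambda_\eta)$. Suppose that equality holds.

If $\beta<1$, then $Q_\theta=Q_\eta$ almost everywhere. This is impossible, since $\int_0^1Q_\theta^2=\lim m^{-1}\E\|\bR_\theta\|_{\sF}^2=1+\theta^2$.

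If $\beta=1$, then $r_\theta(Q_\theta)=r_\eta(Q_\eta)$ almost everywhere, so $\|r_\theta\|_\infty=\|r_\eta\|_\infty$. In this case \eqref{eq:DS} reads $g=\int(z-g-\theta\xi)^{-1}\widehat\nu(\dd\xi)$. This characterizes $\widehat\lambda_\theta$ as the free convolution of the standard semicircle law with the law of $\theta\xi$, $\xi\sim\widehat\nu$. Biane's density formula \cite{biane} states that
\begin{equation*}
v_\theta(y):=\inf\Bigl\{v>0:\int\frac{\widehat\nu(\dd\xi)}{\theta^2(y-\xi)^2+v^2}\le1\Bigr\}
\end{equation*}
is continuous, and that $\pi\widehat r_\theta$ is $v_\theta$ composed with a homeomorphism of $\R$. Since $v_\theta$ has compact support, it attains its positive maximum at some $y_0$. The integral equals one at $(y,v)=(y_0,v_\theta(y_0))$. Replacing $\theta$ by $\eta$ makes it strictly larger, because a symmetric law with unit second moment is not a point mass. Hence $v_\eta(y_0)>v_\theta(y_0)$ and $\|r_\eta\|_\infty>\|r_\theta\|_\infty$, a contradiction.
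\end{proof}

\subsection{The Transfer Functions}

\begin{proof}[\normalfont\bfseries Proof of Lemma~\ref{lem:combine}]
Let $V_y$ and $V_w$ be observations of the vector $V$ with independent noises of variances $y$ and $w$. The average $x(V_y/y+V_w/w)$ is a sufficient statistic with noise variance $x$, so the MMSE given the pair is $e(x)$. The estimators $\E[V\mid V_y]$ and $V_w$ have uncorrelated errors, with mean squares $e(y)$ and $w$ per coordinate. Their best convex combination attains the right side of \eqref{eq:combine}.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Proposition~\ref{prop:mse}(ii)]
We have $0<\MMSE_{\sS}\le1$, since every posterior of $\mathsf S$ has the same null sets as its nondegenerate prior. By Lemma~\ref{lem:mmse} and part (i), $a_{\sL}$ is nonnegative and strictly decreasing, so also $0<\MMSE_{\sL}\le1$.

Inequality \eqref{eq:combine} holds for $\MMSE_{\sS}$. It holds for $\MMSE_{\sL}$ by applying it to $\sqrt n\,\bX$ and using Lemma~\ref{lem:mmse}. Taking reciprocals gives, for $x<y$,
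\begin{equation*}
\frac1{\MMSE_\bullet(x)}-\frac1x\ge\frac1{\MMSE_\bullet(y)}-\frac1y\ge1-\frac1y .
\end{equation*}
Letting $y\to\infty$ shows that the left side is at least one, that is, $a_\bullet(x)\le(1+x)^{-1}$. By \eqref{eq:Psi}, the left side equals $1/\Psi_\bullet(x)$. Thus $\Psi_\bullet$ is nondecreasing with values in $(0,1]$.

The scalar Gaussian-channel MMSE is continuous at every positive noise variance \cite[Prop.~7]{guo}. For the spectral module, \eqref{eq:combine} and part (i) give $\MMSE_{\sL}(x)\le\MMSE_{\sL}(y)\le(y/x)\MMSE_{\sL}(x)$ for $x<y$, which proves continuity.
\end{proof}

\section{Fixed Points of State Evolution}\label{app:SE}

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:main}]
In the variable $x^t:=\tau_{\sL}^t/p_{\sS}$, the recursion is
\begin{equation*}
x^1=\zeta^{-1},\qquad x^{t+1}=T(x^t):=\zeta^{-1}\Psi_{\sL}\bigl(\zeta\Psi_{\sS}(x^t)\bigr).
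\end{equation*}
Since $d_\bullet<1$, both transfer functions extend continuously by $\Psi_\bullet(0)=0$. By Proposition~\ref{prop:mse}, $T$ is a continuous nondecreasing map from $[0,\infty)$ into $[0,x^1]$. Hence $x^t$ decreases to a fixed point $x_*$, and $(\tau_{\sS}^t,\tau_{\sL}^t)\to p_{\sS}(\Psi_{\sS}(x_*),x_*)$. By induction, any $x$ with $T(x)\ge x$ lies at or below every iterate. So $x_*>0$ if and only if $T(x)\ge x$ for some $x>0$.

For $x>0$, put $A:=a_{\sS}(x)$ and $A':=a_{\sL}(\zeta\Psi_{\sS}(x))$. By \eqref{eq:Psi},
\begin{equation}\label{eq:ratio}
\frac{T(x)}x=\frac{AA'}{(1-A)(1-A')}=1+\frac{A+A'-1}{(1-A)(1-A')}.
\end{equation}
Letting $x\downarrow0$ shows that $T'(0)-1$ has the sign of $D-1$. This proves the claims about local stability. Moreover, $T(x)\ge x$ is equivalent to $A'\ge1-A$, and hence to $\zeta\le Z(x)$. (If $1-A\ge d_{\sL}$, both conditions are false.) Therefore
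\begin{equation}\label{eq:criterion}
x_*=0\quad\Longleftrightarrow\quad\zeta>Z(x)\ \text{ for all }x>0 .
\end{equation}
The function $Z$ is continuous and nonnegative, and it is positive exactly where $a_{\sS}(x)>1-d_{\sL}$.

If $D>1$, then as $x\downarrow0$ the numerator of $Z$ tends to $a_{\sL}^{-1}(1-d_{\sS})>0$ and its denominator tends to zero. Thus $\zeta_{\sC}=\infty$.

If $D<1<D+\Delta_{\sS}$, then $a_{\sS}$ exceeds $1-d_{\sL}$ somewhere, while its limits $d_{\sS}$ at zero and $0$ at infinity are smaller than $1-d_{\sL}$. Thus $Z$ is nonzero with compact support in $(0,\infty)$, and it attains a finite positive maximum.

If $D+\Delta_{\sS}\le1$, then $a_{\sS}\le1-d_{\sL}$ everywhere, so $Z\equiv0$.

The hypothesis on $D$ leaves no other case. In each case the supremum of $Z$ is infinite or attained, so the right side of \eqref{eq:criterion} is equivalent to $\zeta>\zeta_{\sC}$.
\end{proof}

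\begin{thebibliography}{99}
\bibitem{bun} J. Bun, R. Allez, J.-P. Bouchaud, and M. Potters, ``Rotational invariant estimator for general noisy matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, 2016.
\bibitem{troiani} E. Troiani, V. Erba, F. Krzakala, A. Maillard, and L. Zdeborov\'a, ``Optimal denoising of rotationally invariant rectangular matrices,'' arXiv:2203.07752, 2022.
\bibitem{pm} F. Pourkamali and N. Macris, ``Rectangular rotational invariant estimator for high-rank matrix estimation,'' arXiv:2403.04615, 2024.
\bibitem{he} Z. He, Q. Chen, J. Ma, H. Zhang, and X. Yuan, ``Extensive-rank matrix denoising under i.i.d. non-Gaussian noise,'' arXiv:2611.29179, 2026.
\bibitem{maping} J. Ma and L. Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, vol.~5, 2017.
\bibitem{yun} Y. Yun and R. Dudeja, ``Denoising rotationally invariant matrices beyond Gaussian noise,'' arXiv:2612.43216, 2026.
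\bibitem{shabalin} A. A. Shabalin and A. B. Nobel, ``Reconstruction of a low-rank matrix in the presence of Gaussian noise,'' \emph{J. Multivariate Anal.}, vol.~118, 2013.
\bibitem{lewis} A. S. Lewis, ``The convex analysis of unitarily invariant matrix functions,'' \emph{J. Convex Anal.}, vol.~2, 1995.
\bibitem{sniady} P. \'Sniady, ``Random regularization of Brown spectral measure,'' \emph{J. Funct. Anal.}, vol.~193, 2002.
\bibitem{tsai} L.-C. Tsai, ``Infinite dimensional stochastic differential equations for Dyson's model,'' \emph{Probab. Theory Related Fields}, vol.~166, 2016.
\bibitem{mangoubi} O. Mangoubi and N. K. Vishnoi, ``Private covariance approximation and eigenvalue-gap bounds for complex Gaussian perturbations,'' arXiv:2306.16648, 2023.
\bibitem{pbm} F. Pourkamali, J. Barbier, and N. Macris, ``Matrix inference in growing rank regimes,'' arXiv:2306.01412, 2023.
\bibitem{stam} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inf. Control}, vol.~2, 1959.
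\bibitem{rioul} O. Rioul, ``Information theoretic proofs of entropy power inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~1, 2011.
\bibitem{wu} Y. Wu and S. Verd\'u, ``MMSE dimension,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.
\bibitem{davidson} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~I. North-Holland, 2001.
\bibitem{dozier} R. B. Dozier and J. W. Silverstein, ``On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices,'' \emph{J. Multivariate Anal.}, vol.~98, no.~4, pp.~678--694, 2007.
\bibitem{bellec} P. C. Bellec and C.-H. Zhang, ``Second-order Stein: SURE for SURE and other applications in high-dimensional inference,'' \emph{Ann. Statist.}, vol.~49, no.~4, 2021.
\bibitem{candes} E. J. Cand\`es, C. A. Sing-Long, and J. D. Trzasko, ``Unbiased risk estimates for singular value thresholding and spectral estimators,'' \emph{IEEE Trans. Signal Process.}, vol.~61, no.~19, 2013.
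\bibitem{biane} P. Biane, ``On the free convolution with a semi-circular distribution,'' \emph{Indiana Univ. Math. J.}, vol.~46, no.~3, pp.~705--718, 1997.
\bibitem{guo} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.
\end{thebibliography}

\end{document}
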